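# Storage Capacity of Reverberating Activity Diverges Linearly with Delay in a Single Noisy Neuron with a Fixed Number of Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miyoshi and Okada found that delay and pruning make the capacity of a Hebbian sequence memory grow like $\ln L$ at a constant number of synapses, where $L$ is the length of delay. We ask how much can be stored in the activity that circulates in such a network. The numbers of neurons and synapses are finite and fixed, and every output is inverted independently with probability $\epsilon<1/2$ at every step. Updates are synchronous, the delay lines are noiseless, the weights are designed, and the message is encoded in the initial state. First, we prove that a single threshold neuron stores $c(1-h(\epsilon))L$ bits for a time $\exp(L^\gamma)$ when $L$ is large. Here $h$ is the binary entropy, $c$ and $\gamma$ are absolute positive constants, and the number of synapses depends only on $\epsilon$. This number of bits is optimal up to the factor $c$ at every noise level. Next, we prove that the supremum of the capacity over fixed networks is exactly $1-h(\epsilon)$ bits per delay element. It is approached by networks whose visible neurons replay an arbitrary sequence. Finally, we show that equilibrium states and cycles of period $O(L)$ cannot have linear capacity while correcting a growing number of errors.

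**Keywords:** neural network, delay, synaptic pruning, dynamic attractor, storage capacity, noise

## 1 Introduction

Synapses are costly and neurons are unreliable, so it is natural to ask how much a given number of synapses can store reliably. Chechik et al. [2] showed that pruning raises the capacity per synapse. Miyoshi and Okada [1] combined pruning with delays so that the number of synapses stays constant. By statistical neurodynamics, with infinitely many noiseless neurons, they obtained the capacity $(4/\pi)\ln L$. They took this as evidence that dynamic attractors are better memories than equilibrium states.

The choice of a delay records at most $\log_2L$ bits, so this choice can contribute only a logarithm. The activity in the delay lines, on the other hand, has of the order of $L$ bits. Reverberating activity has long been proposed as a memory of large capacity, even for one neuron with delayed feedback [3, 4, 6]. The difficulty is noise, which moves such a loop from one attractor to another [5]. Neural constructions that resist noise usually let the number of neurons grow [7, 8], as Taylor's memory does with gates [9]. If the network is fixed, all its neurons fail together at a positive rate, and bursts of every length eventually occur.

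Bursts can be corrected in noisy cellular automata. Toom's rule keeps one bit [10–12], and Gács and Reif used it to protect a computation [13]. Gács' hierarchical automaton stores information with constant redundancy [14]. Since a delay line can imitate a spatial array [18, 19], his work already points to a positive rate for a fixed circuit of sufficiently many gates. We do not claim that qualitative fact as new.

In this paper we prove two statements that, to our knowledge, are new.

1. **One neuron is enough.** It achieves a fixed fraction of the Shannon limit at every noise level below $1/2$. Such a neuron has no hidden variables and no signal telling it where it is in its cycle. It applies one linear threshold function to its own noisy past.
2. **The exact limit for fixed networks is $1-h(\epsilon)$ bits per delay element.** Thus asymptotically nothing is lost by having only a bounded amount of unreliable hardware to refresh the lines.

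These capacities count information held in activity. They are different from the Hebbian capacity of [1], which counts information held in weights.

After stating the results, we construct a self-correcting recursion with only six delays. It combines Toom's rule with a programmed hierarchy of the kind introduced by Cirel'son [15], using codes of increasing rate as in [16, 17]. We then realize the recursion by a fixed network and by a single neuron. For the simulation of circuits by one iterated threshold function without noise, see [20]. Our proofs do not use [14].

## 2 Delayed Network with Noise

### 2.1 Model

There are $N_0$ neurons with outputs $x_i^t=\pm1$. Neuron $j$ feeds a line of length $L_j$, where $1\le L_j\le L$. The dynamics is

$$
x_i^{t+1}=\eta_i^{t+1}\,\mathrm{sgn}\Big(\sum_{j}\sum_{l=0}^{L_j-1}J_{ij}^l\,x_j^{t-l}-\theta_i\Big).\tag{1}
$$

The signs $\eta_i^t$ are independent and equal $-1$ with probability $\epsilon\in(0,1/2)$. We put $\kappa=1-2\epsilon$.

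The *state* at time $t$ is $(x_j^{t-l})_{j,\;0\le l<L_j}$. Its size $D=\sum_jL_j$ is called the number of delay elements, with each neuron counted as one element.

A *fixed network* is a finite list of neurons with thresholds, together with $K$ synapses, each having a source, a target and a weight. Only the delays of the synapses and the lengths $L_j$ may depend on $L$. Synapses that coincide are added, and all other connections are pruned.

The network *stores $I$ bits for time $T$ with error $\zeta$* if there are at least $2^I$ messages, an initial state for each message, and decoding maps $\psi_t$ with the following property. For each message, with probability at least $1-\zeta$, the map $\psi_t$ recovers the message from the state at time $t$ for all $t\le T$.

### 2.2 Storage Capacity with a Fixed Number of Synapses

In the next two theorems, $c$ and $\gamma$ are absolute positive constants.

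**Theorem 1.** For every $\epsilon\in(0,1/2)$ there is a fixed network consisting of one neuron that, for all large $L$, stores $c(1-h(\epsilon))L$ bits for time $\exp(L^\gamma)$ with error $\exp(-L^\gamma)$.

**Theorem 2.** Let $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$. For every sufficiently large $N$ there is a fixed network, $N$ of whose neurons are called visible, with the following property. For all large $L$ one can choose the delays and a period $P\in[L-\sqrt L,L]$ so that

$$
D\le\frac{(1+\delta)NP}{1-h(\epsilon)},
$$

and assign an initial state to every $P$-periodic sequence $\xi^t\in\{\pm1\}^N$, in such a way that:

- (a) These states store all $NP$ bits for time $\exp(L^\gamma)$ with error $\exp(-L^\gamma)$.
- (b) Each visible neuron satisfies $\mathrm{Prob}[x_i^t\ne\xi_i^t]\le\epsilon+\delta$ for $0\le t\le\exp(L^\gamma)$.
- (c) If the noise is switched off and at most $L^\gamma$ bits of the state are inverted at one time, the visible output equals $\xi^t$ for all large $t$.

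### 2.3 Upper Bounds and the Necessity of Long Cycles

**Theorem 3.**

- (a) If a network stores $I$ bits for a time $T\ge L$ with error $\zeta$, then $(1-\zeta)I\le(1-h(\epsilon))D+1$.
- (b) Let $\mathcal X$ be a set of noiseless trajectories with distinct visible parts, in which all neurons have period $P'$. Suppose that each has the property of Theorem 2(c), with $s\ge1$ in place of $L^\gamma$. Then
$$\log_2|\mathcal X|\le C(N_0,K)\,(L+P')\,s^{-1/K}.$$

*Proof of (a).* Choose the message uniformly. All $D$ bits of the state at time $L$ were produced at positive times. List them in order of production. Each contains a noise factor independent of the message and of the preceding bits. Hence the conditional entropy of the state given the message is at least $Dh(\epsilon)$, and the mutual information is at most $D(1-h(\epsilon))$. Fano's inequality completes the proof. ∎

Part (b) is proved in Appendix B. Part (a) shows that Theorem 1 has the optimal order and Theorem 2 the optimal constant. By part (b), a linear number of bits in cycles that correct $s\to\infty$ errors requires a period much longer than $L$.

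## 3 A Self-Correcting Recursion with Six Delays

The construction has two parts. A periodic program repairs the data. Three long delays protect the program by majority voting.

### 3.1 Sparse Faults and Majority Voting

Let $\mathbb N=\{1,2,\dots\}$. A random set $F\subset\mathbb N$ is *$(p,M)$-sparse* if $\mathrm{Prob}[S\subset F]\le p^{|S|}$ for every set $S$ whose elements are distinct modulo $M$. We use three facts.

- If each event $t\in F$ has conditional probability at most $p$ given the earlier ones, then $F$ is $(p,M)$-sparse for every $M$.
- A translate of a $(p,M)$-sparse set is $(p,M)$-sparse.
- A union of $k$ such sets is $(kp^{1/k},M)$-sparse. Indeed, $S$ can be distributed among them in $k^{|S|}$ ways, and one of them receives at least $|S|/k$ points.

Given integers $q\ge3$, $r\ge1$ and $M>3r$, put

$$
d_i=M(4r)^{i-1},\qquad i=1,\dots,q.\tag{2}
$$

A set $B\subset\mathbb N$ is *explained by $F$* if, for every $t\in B\setminus F$, there are two indices $i$ for which $t-d_i$ or $t-d_i-1$ belongs to $B$.

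**Lemma 1.** For every $q\ge3$ and $p'>0$ there is $p>0$ with the following property. For all $r\ge1$ and $M>3r$, one can assign to each $F\subset\mathbb N$ a set $F^*$, with $F\subset F^*\subset\mathbb N$, such that:

- (i) If $F$ is $(p,M(4r)^q)$-sparse, then $F^*$ is $(p',M)$-sparse. Moreover, with probability at least $1-Te^{-r}$, every $B$ explained by $F$ satisfies $B\cap[1,T]\subset F^*$.
- (ii) If $|F|\le s<r/(q+1)$, then every $B$ explained by $F$ lies in $F^*$, and $|F^*|\le s(2(q+1)s+1)^{q+1}$.

This is a version of Toom's theorem for delays. It is proved in Appendix A.

### 3.2 The Program

Fix $v\ge1$. For each $j\ge0$ we define a row of level-$j$ *cells*. A cell has $2^jv$ *visible* registers and nine *auxiliary* registers, so $w_j=2^jv+9$ in all.

In one level-$j$ step, the row is partitioned into single cells and adjacent pairs, and each part executes an *instruction*. An instruction is either idle or overwrites one register, its *target*. The new content is a copy of one, the sum modulo 2 of two, or the bitwise majority (*vote*) of three of the other registers of that part.

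A level-0 register contains $0$, $1$ or an undefined value $*$. It *holds* its content unless this is $*$.

Let $b_0\ge16(v+9)$ be a power of two and put $b_j=2^jb_0$, so that $b_j\ge8w_{j+1}$. To build level $j+1$ from level $j$, write

$$
b=b_j,\qquad Q=b^6,\qquad\lambda=3^{2\log_2b}\in[b^2,b^4],\qquad k=Q^2-\lambda Q\ge Q^2/2 .
$$

**The code.** We use a majority-logic code [22]. Choose $\lambda$ directions in the plane $\mathbb F_Q^2$. The binary arrays on this plane that sum to zero on every line in these directions form a linear space of dimension at least $k$. Fix a subspace of dimension $k$ and $k$ information positions for it.

A level-$(j+1)$ word is a list of $k$ level-$j$ words. We encode it separately in each bit position, obtaining a codeword whose $Q^2$ symbols are level-$j$ words.

For a position $z$, define a formula $\Delta_z$ as follows. On each of the $\lambda$ lines through $z$, sum the symbols other than the one at $z$. Feed these sums into a ternary tree of votes of depth $2\log_2b$. The formula has fewer than $b^{10}$ gates.

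The lines meet only at $z$, and a vote can fail only if two of its inputs do. Hence $\Delta_z$ returns the correct symbol at $z$ whenever fewer than $b^2$ symbols are wrong or undefined. Also, two codewords that differ at $z$ differ again on each of these lines, so they differ in more than $b^2$ positions.

**The cells.** A level-$(j+1)$ cell consists of $m_j=2k$ consecutive level-$j$ cells, whose registers we call subregisters.

- The $2^{j+1}vk$ visible subregisters form the information positions of the $2^{j+1}v$ visible registers.
- Four auxiliary subregisters in each level-$j$ cell are workspace: three *bus* registers and one *scratch* register.
- The remaining $10k$ auxiliary subregisters supply the $9k$ information positions of the auxiliary registers and all $w_{j+1}\lambda Q\le k$ check positions.

A register *holds* a word if fewer than $b^2/2$ of its subregisters fail to hold the corresponding symbols of the codeword. By induction, it holds at most one word.

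The words of the visible registers simply list the visible level-0 bits. Thus any choice of these bits extends, by filling in the checks, to an exact encoding at all levels.

**The instructions.** A level-$(j+1)$ instruction, even an idle one, makes one *pass* for each register $X$ of its cells and each position $z$. The passes are made one after another.

- If $X$ is not the target, the pass writes $\Delta_z(X)$ into position $z$ of $X$.
- If $X$ is the target, the pass evaluates $\Delta_z$ on each input register, applies the required operation, and writes the result into position $z$ of $X$.

A pass has at most $4b^{10}\le m_j$ gates, so each intermediate result has its own scratch register. To execute a gate, copy its inputs from cell to cell along the three buses, and apply the gate at the destination. This takes at most $6m_j+1\le13b^{12}$ level-$j$ steps. Cells not involved in a step execute idle instructions.

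There are at most $2w_{j+1}Q^2\le b^{13}/4$ passes, so fewer than $b^{36}$ steps are used. We append idle steps, at least one, to make the duration exactly $b^{36}$. The instruction then contains at most $V_j=b_j^{49}$ level-$j$ instructions.

Suppose that some level-0 instructions are marked *bad* and may do anything to their own cells. Call a level-$(j+1)$ instruction bad if it contains at least $b_j$ bad level-$j$ instructions. All other instructions are *good*.

**Lemma 2.** Suppose that the following statements hold for good instructions of level 0. Then they hold for good instructions of every level.

- (i) A register other than the target that holds a word before the instruction holds it afterwards.
- (ii) If the inputs of a copy or a sum hold words, the target afterwards holds the correct result. If two inputs of a vote hold the same word, the target afterwards holds that word.

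*Proof.* Assume the statements at level $j$ and consider a good level-$(j+1)$ instruction. Call a subregister *touched* if it lies in a cell of a bad level-$j$ instruction, or is the final destination of a pass during which one occurs. At most $b(2w_j+1)<b^2/2$ subregisters are touched.

Let $X$ be a register other than the target that initially holds a word. We show, by induction on the passes, that every wrong subregister of $X$ is either touched, or was initially wrong and has not yet been rewritten. While this is true, fewer than $b^2$ subregisters of $X$ are wrong.

Each pass writes its workspace before reading it. Therefore a pass with no bad instruction evaluates $\Delta_z(X)$ correctly. A pass with a bad instruction can spoil only touched subregisters of $X$, and the same is true of the final idle steps. This completes the induction. At the end only touched subregisters are wrong, which proves (i).

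The same argument applies to the input registers. Each pass for the target that has no bad instruction therefore obtains the correct symbol from every input that holds a word. Since the code is linear, it writes the correct symbol of the result. For a vote, two correct inputs suffice. Again only touched subregisters are wrong at the end, which proves (ii). ∎

### 3.3 The Recursion

Consider the recursion

$$
Z_t=\Phi(Z_{t-l_1},\dots,Z_{t-l_6}),\qquad Z_t\in\{0,1\}^{v'}.\tag{3}
$$

A *run* is any sequence $Z_t\in\{0,1,*\}^{v'}$ with prescribed values for $-L<t\le0$. A *completion* replaces stars by bits.

An output bit of $\Phi$ is *forced* if it has the same value for all completions of the inputs. A time $t\ge1$ is a *fault* if some forced bit does not have that value in $Z_t$. The stars will be needed for the single neuron.

**Proposition 1.** For every $v\ge1$ and $\delta>0$ there are $v'=v+O(\log(v+1))$, a map $\Phi$ and $p>0$ with the following property. For all large $L$ there are lags $2\le l_1,\dots,l_6\le L$, a period $P\in[L-\sqrt L,L]$, a modulus $M_1\in[L^{1/3},L^{3/5}]$ and decoders $\psi_t$. Every $P$-periodic sequence $\xi^t\in\{0,1\}^v$ has initial values for which (a)–(c) hold. Here $T_0=\exp(L^{1/200})$, and $F$ is any $(p,M_1)$-sparse set.

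- (a) With probability at least $1-1/T_0$, the following holds for all $t\le T_0$ and all runs whose faults up to $t$ lie in $F$. The map $\psi_t$ recovers $\xi$ from any completion of $Z_{t-L+1},\dots,Z_t$.
- (b) For each $t\le T_0$, with probability at least $1-\delta$, every such run has $\xi^t$ as the first $v$ bits of $Z_t$.
- (c) A run with at most $L^{1/600}$ faults has $\xi^t$ as the first $v$ bits of $Z_t$ for all large $t$.

*Proof.*

**Parameters.** Put $\Theta_j=b_0\cdots b_{j-1}$, with $\Theta_0=1$. Let $j_*$ be the largest level with $\Theta_{j_*}\le L^{1/100}$, and write $\Theta=\Theta_{j_*}$. Since $\log b_j=o(\log\Theta_j)$, we have $\Theta=L^{1/100-o(1)}$.

A level-$j_*$ cell consists of $n\le\Theta^{13}$ level-0 cells. Its idle instruction, which we call a *round*, takes $\tau=\Theta^{36}$ level-0 steps. Set

$$
M=n\tau\le L^{0.49},\qquad r=\lfloor L^{1/100}\rfloor,\qquad M_1=M(4r)^3 .
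$$

Let $P$ be the largest integer below $L$ with $P\equiv n\pmod M$. The six lags are $P-1$, $P$, $P+1$ and the delays $d_1,d_2,d_3$ of (2).

**The map.** Write $t=sP+an+x$, with $0\le a<P/n$ and $0\le x<n$. Time $t$ represents level-0 cell $x$ in copy $a$ of the level-$j_*$ cell, on lap $s$. On that lap the copy executes step $(s+a)\bmod\tau$ of a round. Since

$$
t\equiv(s+a)n+x\pmod M,\tag{4}
$$

the action required at time $t$ is a function $\Pi(t\bmod M)$. An action names an operation, a target and at most three nearby registers, so it takes $O(\log(v+1))$ bits.

Let $Z_t=(Y_t,\pi_t)$, where $Y_t$ lists the $v+9$ registers of the cell, visible ones first. The map $\Phi$ sets $\pi_t$ to the bitwise majority of $\pi_{t-d_1},\pi_{t-d_2},\pi_{t-d_3}$. It obtains $Y_t$ by applying the action named by this majority to $Y_{t-P}$ and its neighbors $Y_{t-P\pm1}$. An invalid name means idle. This map does not depend on $L$.

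For the initial values, put $\xi^{an+x}$ in the visible registers of cell $x$ of copy $a$. Start each copy from an exact encoding at the beginning of a round, at least two rounds before time $-L$. Run it without errors through time $0$, with $\pi_t=\Pi(t\bmod M)$.

**Bad instructions.** Consider a run whose faults lie in $F$. Let $B$ consist of the faults and of the times $t\ge1$ at which at least two of the $\pi_{t-d_i}$ differ from $\Pi(t\bmod M)$. For $t\notin B$, the correct action is forced and $\pi_t$ is correct. Hence $B$ is explained by $F$.

Apply Lemma 1 with $q=3$ and a small $p'$ chosen below; this determines $p$. Mark a level-0 instruction bad if one of its one or two times lies in $F^*$. As long as $B$ is contained in $F^*$, the hypothesis of Lemma 2 holds, because the bits mentioned there are forced.

By (4), the times of one round are distinct modulo $M$. By induction and a union bound, any $m$ distinct level-$j$ instructions of one round are all bad with probability at most $p_j^m$, where

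$$
p_0=2p',\qquad p_{j+1}=(V_jp_j)^{b_j}.
$$

Taking logarithms and dividing by $\Theta_{j+1}$, we obtain

$$
V_jp_j\le(C_0p_0)^{\Theta_j},\qquad \ln C_0=\sum_{i\ge0}\frac{\ln V_i}{\Theta_i}<\infty.\tag{5}
$$

Choose $p'$ so small that $C_0p_0\le1/2$ and $2\sum_jV_jp_j\le\delta/2$.

Consider the event that the containment of Lemma 1(i) holds up to time $2T_0$ and that all rounds meeting $[1,2T_0]$ are good. It fails with probability at most

$$
2T_0(e^{-r}+2^{-\Theta})\le1/T_0 .
$$

On this event, Lemma 2 shows that the visible level-$j_*$ registers hold the correct words at the end of each round completed by time $2T_0$.

**Proof of (a).** The decoder iterates $\Phi$ for $2\tau P$ steps from the given completion. It then reads each copy at the end of a round within this continuation. The original run up to $t$, followed by the continuation, has no fault after $t$. On the event above, the words read are therefore correct.

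**Proof of (b).** Continue the run in the same way. Consider the level-$j$ cell containing the cell represented by $t$. Let $E_j$ be its instruction at time $t$, and $E_j^-$ its preceding instruction. Suppose that for $1\le j\le j_*$ neither contains a bad level-$(j-1)$ instruction. This fails with probability at most $2\sum_jV_jp_j\le\delta/2$.

We claim that the visible registers of this level-$j$ cell are correct at the start of $E_j^-$. This holds for $j=j_*$ on the event above.

Suppose it holds for some $j\ge1$. No subregister is touched, so the proof of Lemma 2 shows that all subregisters of these registers are correct from the end of the last pass of $E_j^-$ to the end of $E_j$. Since the last step of $E_j^-$ is idle, this interval contains the start of $E_{j-1}^-$ and the end of $E_{j-1}$. The claim follows for $j-1$. At $j=1$ we conclude that the visible bits of $Y_t$ are correct. The total failure probability is at most $\delta/2+1/T_0\le\delta$.

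**Proof of (c).** Take $F$ to be the set of faults. Lemma 1(ii) gives $B\subset F^*$ and $|F^*|=O(L^{1/120})<\Theta$. A bad round contains at least $\Theta$ bad level-0 instructions, so all rounds are good. For large $t$, the instructions $E_j$ and $E_j^-$ do not meet $F^*$, and the argument for (b) applies. ∎

## 4 Realization by Noisy Neurons

### 4.1 Fixed Network

We prove Theorem 2. We use the following theorem of Elias [23]. At any rate below $1-h(\epsilon)$ there are binary linear codes whose decoding error, under independent inversions with probability $\epsilon$, tends to zero with the block length, uniformly over codewords. A linear code can be taken systematic, so that the information bits appear in the codeword.

Choose $v$ with $v'/v\le1+\delta/4$, and apply Proposition 1 with $\delta/2$ in place of $\delta$. We may assume $p\le\delta/4$.

Run $\lceil N/v\rceil$ copies of (3) in parallel. For large $N$, their joint symbol has a systematic code with decoding error at most $p/2$ and length

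$$
n_c\le\frac{(1+\delta/4)\lceil N/v\rceil v'}{1-h(\epsilon)} .
$$

Take a *bundle* of $n_c$ neurons with lines of length $L$, and let $Z_t$ be its decoded output. Among the neurons that carry the first $v$ bits of the copies, call $N$ visible. The remaining such bits store constants.

All other neurons have $L_j=1$. For each $y\in\{\pm1\}^{6n_c}$ take a group of $R$ *detectors*. Before noise, a detector outputs $+1$ at time $t-1$ exactly when the bundle outputs at times $t-l_1,\dots,t-l_6$ form $y$. This is a threshold function with weights $y$ and threshold $6n_c-1$. Add a reference group of $R$ neurons whose output before noise is always $-1$.

Let $z_y$ and $z_0$ be the average outputs of these groups at time $t-1$. Let $e(y)\in\{\pm1\}^{n_c}$ be obtained by decoding the six parts of $y$, applying $\Phi$ to each copy, and encoding the result. Bundle neuron $i$ receives the input

$$
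\sum_y e_i(y)(z_y-z_0).
$$

If the actual pattern is $y^*$, this input has mean $2\kappa e_i(y^*)$. For large $R$, all $n_c$ inputs have the correct signs with probability at least $1-p/2$. Thus, given the earlier bundle outputs, time $t$ is a fault with probability at most $p$, and the faults are $(p,M_1)$-sparse.

Initialize the bundle with the codewords of the initial values in Proposition 1, and the other neurons with their noiseless outputs. We have $D=n_cL+O(1)$, which gives the stated bound for large $N$ and $L$. Take any $\gamma<1/600$.

Part (a) follows from Proposition 1(a).

For (b), a visible output can be wrong only if it is inverted, an input sign is wrong, $t$ is a fault, or the corresponding bit of $Z_t$ is wrong. The total probability is at most $\epsilon+p/2+p+\delta/2\le\epsilon+\delta$.

For (c), the noiseless network computes (3) exactly. Inverting one bit of the state creates at most six faults, so Proposition 1(c) applies. ∎

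### 4.2 Single Neuron

We prove Theorem 1. The neuron imitates different gates at different times. A rhythm of marker bursts in its own output tells it which gate to imitate, and Lemma 1 is used a second time to protect this rhythm.

**Gates.** Take $\Phi$ and $p$ from Proposition 1 with $v=1$ and $\delta=1/2$. We use Huffman's hazard-free form of $\Phi$ [24]. For each output bit, introduce an AND gate for every subcube of inputs on which that bit is identically 1, and an OR gate collecting these AND gates. Number the gates $1,\dots,g$, with the AND gates first.

Gates take values $y\in[0,1]$. The AND of literals $z_1,\dots,z_m$, each of the form $y$ or $1-y$, has input $2\sum z_i-2m+1$. An OR gate has input $2\sum y-1$. At step $f$ of the recursion, the input of gate $a$ is thus

$$
U_a(f)=\sum_{b,l}\omega_{abl}\,y_b(f-l)-\vartheta_a .
$$

Here $l\in\{0,l_1,\dots,l_6\}$ and $b\ne a$, and $l=0$ occurs only for $b<a$. Put $\Omega=\sum|\omega_{abl}|\ge1$.

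The OR gates give $Z_f$, with values other than 0 and 1 read as $*$. Suppose that all gates satisfy

$$
U_a(f)\ge1\ \Rightarrow\ y_a(f)=1,\qquad U_a(f)\le-1\ \Rightarrow\ y_a(f)=0.\tag{6}
$$

Then $f$ is not a fault. If a bit is forced to 1, the defined inputs specify one of its subcubes, so that AND gate has value 1. If it is forced to 0, each of its AND gates has a literal equal to 0.

**Frames.** Add four *markers*, numbered $g+1,\dots,g+4$. Put

$$
G=4^{g+5},\qquad s_a=G/2+4^a,\qquad W=4RG,\qquad q=40(g+4),
$$

where $R$ is chosen below. Expansion in base 4 gives the following property.

(S) Two sums of equally many, and at most three, of the $s_a$ agree modulo $G$ only if they have the same terms.

Divide time into *frames* of length $W$. *Block $a$* of a frame consists of the positions $4Rs_a+\rho$ with $0\le\rho<R$. Group the frames into *epochs* of $\ell$ frames, with $\ell$ also chosen below.

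We run $\ell$ copies of (3). Step $f$ of copy $k$ takes place in the $k$th frame of epoch $f$. Proposition 1 is applied with the length

$$
\Lambda=\lfloor L/(\ell W)\rfloor-2 ,
$$

which gives $l_1,\dots,l_6$, $P$ and $M_1$. Now let $d_1,\dots,d_q$ be given by (2) with $M=M_1$ and $r=\lfloor\Lambda^{1/(3q)}\rfloor$. For large $L$ we have $M_1>3r$ and $d_q=o(\Lambda)$.

**Synapses.** Let $\bar x(t)\in\{0,1\}$ indicate that the output at time $t$ before noise is $+1$. Put

$$
\tilde x(t)=\tfrac12(1+x^t/\kappa),\qquad\nu(t)=\tilde x(t)-\bar x(t).
$$

The $\nu(t)$ are martingale differences, and $|\tilde x(t)|,|\nu(t)|\le1/\kappa$.

Let $H=\max(2\max_a|\vartheta_a|,\,40\Omega/\kappa)$. Put $c_a=2/5$ for markers and $c_a=(1-\vartheta_a/H)/4$ for gates, so that $0<c_a\le2/5$. Let $\sigma_{ab}\in[0,W)$ be the residue of $4R(s_a-s_b)$ modulo $W$. Define

$$
A(t)=\frac1\ell\sum_{m=0}^{\ell-1}\ \sum_{a=1}^{g+4}\ \sum_{\substack{b\text{ marker}\\ b\ne a}}c_a\,\tilde x(t-\sigma_{ab}-mW),
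$$

$$
E(t)=\sum_{a,b,l}\frac{\omega_{abl}}R\sum_{|\rho|<R}\tilde x\big(t-l\ell W-4R(s_a-s_b)-\rho\big).
$$

The term $A$ maintains the rhythm, and $E$ carries the data. The neuron is $x^t=\eta^t\,\mathrm{sgn}\,u(t)$, where

$$
u(t)=H\Big(\frac1q\sum_{i=1}^qA(t-d_i\ell W)-1\Big)+E(t).\tag{7}
$$

This is affine in earlier outputs, with lags between $1$ and $L$, so it has the form (1). The weights, their number and the threshold do not depend on $L$. We always have $|E(t)|\le2\Omega/\kappa\le H/20$.

**Noise.** Call a frame *noisy* if the sum of $\nu$ over some interval in it exceeds $R/(4\Omega)$ in absolute value. By Doob's inequality, this has conditional probability at most

$$
256\,G\,\Omega^2/(\kappa^2R)\tag{8}
$$

given the past.

Call an epoch *noisy* if the sum of $\nu$ over some arithmetic progression of step $W$ in it exceeds $\ell/(Hq)$ in absolute value. By Azuma's inequality, this has conditional probability at most

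$$
2W\ell^2\exp\big(-\ell\kappa^2/(2H^2q^2)\big).\tag{9}
$$

Let $F_0$ be the set of $f$ for which one of the $2q$ epochs $f-d_i$, $f-d_i-1$ is noisy.

**Stability of the rhythm.** An epoch is *in phase* if $\bar x=1$ on all its marker blocks and $\bar x=0$ outside its blocks.

Let $\bar A$ be $A$ with $\bar x$ in place of $\tilde x$. The coefficients of $A$ sum to at most $q/20$, so $0\le\bar A\le q/20$. The value $A(t)$ depends only on the epoch of $t$ and the preceding epoch. If neither is noisy, then $|A(t)-\bar A(t)|\le1/(10H)$. If both are in phase, we claim that

$$
\bar A(t)\ \begin{cases}=6/5&\text{on marker blocks},\\ =1-\vartheta_e/H&\text{on the block of gate }e,\\ \le4/5&\text{outside the blocks}.\end{cases}\tag{10}
$$

First let $t$ lie in block $e$. The term $(a,b)$ reads a block $a'$ only if $s_e+s_b\equiv s_a+s_{a'}$. By (S) and $b\ne a$, this means $a=e$ and $a'=b$. There are three such terms for a marker and four for a gate, which gives the first two cases.

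Now let $t$ lie outside the blocks. A nonzero term requires that $t$ have position $4Rs+\rho$, with $0\le\rho<R$ and $s\equiv s_a+s_{a'}-s_b$. Here $b\ne a'$, since otherwise $t$ would lie in block $a$. By (S), $s$ determines $b$ and $\{a,a'\}$. Thus at most two pairs $(a,b)$ contribute, which proves (10).

Suppose that $f\notin F_0$ and that, for all but at most one $i$, both epochs $f-d_i$ and $f-d_i-1$ are in phase. By (7) and (10), on the marker blocks of epoch $f$,

$$
u(t)\ge H\Big(\frac15-\frac1{20}\Big)-\frac1{10}-\frac H{20}>0 .
$$

Outside the blocks the same estimate gives $u(t)<0$. Hence epoch $f$ is in phase. In other words, the set of epochs that are out of phase is explained by $F_0$, whatever happens in the gate blocks.

**Correctness of the gates.** Fix a copy $k$. Let $y_b(f)$ be the average of $\bar x$ on block $b$ in the $k$th frame of epoch $f$. This defines $Z_f$, except that we set all its bits to $*$ if the frame is noisy. Rounding the block averages of $\tilde x$ then gives a completion of $Z_f$ that can be read from the state.

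Suppose that $f\notin F_0$ and that all $2q$ epochs $f-d_i$, $f-d_i-1$ are in phase. Suppose also that, for each $l\in\{0,l_1,\dots,l_6\}$, epoch $f-l$ is in phase and its $k$th frame is not noisy.

Let $t$ lie in the block of gate $e$ in the $k$th frame of epoch $f$. The term $(a,b,l)$ of $E(t)$ sums over an interval in the $k$th frame of epoch $f-l$. With $s=s_e-s_a+s_b$, this interval contains $4Rs+[0,R)$ and is contained in $4Rs+(-R,2R)$. If $a=e$, it contains block $b$ and meets no other block. If $a\ne e$, it meets no block, by (S). Together with (10), this gives

$$
|u(t)-U_e(f)|\le\frac1{10}+\frac14<1 .
$$

Thus (6) holds, and $f$ is not a fault of copy $k$.

On the event of Lemma 1(i), the faults of copy $k$ therefore lie in a union of $2q+14$ sets. Of these, $2q+7$ are translates of $F_0^*$, and seven are translates of the set of epochs whose $k$th frame is noisy.

**Choice of constants.** The numbers $p,g,G,\Omega,q$ are absolute. We make three choices in order.

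1. Choose an absolute $p'>0$ with $(2q+14)\,p'^{\,1/(2q+14)}\le p$.
2. Choose $R=\lceil C/\kappa^2\rceil$, with $C$ absolute, so that (8) is at most $p'$.
3. Choose $\ell$ so large that, by (9) and Lemma 1, $F_0^*$ is $(p',M_1)$-sparse.

The union above is then $(p,M_1)$-sparse. None of these choices depends on $L$.

**Storage.** A message consists of $\ell$ binary sequences of period $P$. Fill epochs $1,\dots,\Lambda+3$ with values $\bar x$ that are in phase and represent the fault-free runs for these sequences. Invert each output independently with probability $\epsilon$, and take the last $L$ outputs as the initial state.

The bounds (8) and (9) apply to these epochs too, and their only faults are noisy frames. At every later time, the state contains the last $\Lambda$ complete epochs.

By Lemma 1 and Proposition 1(a), all copies are decoded up to time $T=\exp(L^\gamma)$, except with probability at most

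$$
(T+\Lambda+3)e^{-r}+\ell\exp(-\Lambda^{1/200}).
$$

For any absolute $\gamma<\min(1/(3q),1/600)$, this is at most $\exp(-L^\gamma)$ when $L$ is large. By averaging, each message has a deterministic initial state with the same bound.

The number of bits stored is

$$
\ell P\ge\frac L{2W}=\frac{L}{8GR}\ge c\,\kappa^2L\ge c\,(1-h(\epsilon))L ,
$$

where the last step uses $h(\epsilon)\ge4\epsilon(1-\epsilon)$. ∎

## 5 Conclusions

We studied the information kept in the activity of a synchronous delayed network with a fixed number of synapses and persistent output noise. For a time $\exp(L^\gamma)$, one neuron can keep a fixed fraction of the Shannon limit $(1-h(\epsilon))L$. Fixed networks can approach the limit per delay element while replaying an arbitrary sequence. Equilibrium states and short cycles cannot combine linear capacity with the correction of a growing number of errors. This gives a rigorous form, for memory held in activity, to the advantage of dynamic attractors suggested in [1].

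The constructions use many synapses, the constants $c$ and $\gamma$ are small, and encoding and exact decoding are done outside the network. We have not determined the best constant for one neuron or the longest possible storage time.

## Appendix A: Proof of Lemma 1

We follow Toom's argument [10] in the form due to Berman and Simon [11] and Gács [12]. We then project it onto the time axis.

Define $\phi:\mathbb Z^{q+1}\to\mathbb Z$ by $\phi(z)=z_0+\sum_{i\ge1}d_iz_i$. Call $z$ a fault if $\phi(z)\in F$. Two points are adjacent if their sup-distance is 1, so each point has fewer than $\Gamma=3^{q+1}$ neighbors.

A *witness* is a tree in this graph with $k\ge0$ edges and at least $\max(1,k/(q+1))$ faults. Let $F^*$ be the set of $t\in\mathbb N$ such that $(t,0,\dots,0)$ lies in a witness with fewer than $r$ edges. Clearly $F\subset F^*$.

**Existence of witnesses.** Let $B$ be explained by $F$, and let $\phi(z^*)\in B$. From each point $z\in\phi^{-1}(B\setminus F)$ draw two arrows to points of $\phi^{-1}(B)$ of the form $z-e_i$ or $z-e_i-e_0$, with two different indices $i\ge1$. The set $X$ of points reachable from $z^*$ is finite, because $\phi$ decreases along arrows and stays positive.

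Define the height $|z|=z_1+\dots+z_q$, and put $\chi_i(z)=z_i-|z|/q$. Then $\sum_{i=1}^q\chi_i=0$. An *$m$-component* is a connected component, under the undirected arrows, of the points of $X$ of height at most $m$.

*Claim.* Let $z^1,\dots,z^q$ be points of height $m$, not necessarily distinct, in one $m$-component $C$. Put $\sigma=\sum_i\chi_i(z^i)$. Then some connected graph on points of $C$, with edges between adjacent points, contains all the $z^i$, has $f\ge1$ faults, and has at most $(q+1)(f-1)-q\sigma$ edges.

We use induction on $m$. If some $z^i$ is a fault, it has no outgoing arrows. Then $C$ is that single point, $\sigma=0$, and the claim holds.

Otherwise, choose an arrow $z^i\to y^i$ whose index is not $i$. Then $\sum_i\chi_i(y^i)=\sigma+1$.

Call the two heads of the arrows from a point of $C$ of height $m$ a *fork*. The forks connect the $(m-1)$-components contained in $C$. Take a minimal tree of components $C_1,\dots,C_n$ and $n-1$ forks that connects all the $y^i$.

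Define the $i$th *pole* of $C_a$ to be $y^i$ if $y^i\in C_a$. Otherwise it is the endpoint in $C_a$ of the first fork on the path towards $y^i$. Each fork supplies one $i$th pole for each $i$. By minimality, both its endpoints are used.

The endpoints of a fork have equal height, and their coordinates $1,\dots,q$ differ by some $e_i-e_{i'}$. Hence the values of $\chi_i$ at the poles supplied by one fork sum to at least $-1$. If $\sigma_a$ denotes the corresponding sum for the poles of $C_a$, then

$$
\sum_a\sigma_a\ge\sigma+1-(n-1).
$$

Apply the induction hypothesis to each $C_a$ and its poles. Add the $n-1$ forks and the arrows $z^i\to y^i$. The resulting graph is connected, has $f=\sum_af_a$ faults, and has at most

$$
q+(n-1)+(q+1)(f-n)-q(\sigma+2-n)=(q+1)(f-1)-q\sigma
$$

edges. This proves the claim.

Taking all $z^i=z^*$ and passing to a spanning tree, we obtain a witness in $X$ that contains $z^*$.

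Any tree with at least $r$ edges splits into edge-disjoint subtrees with between $r$ and $3r$ edges. If the tree is a witness, so is one of these subtrees, by averaging. Call a witness of this size *large*. Witnesses are preserved by translations in the kernel of $\phi$. Hence $B\cap[1,T]\subset F^*$, unless a large witness passes through some $(t,0,\dots,0)$ with $1\le t\le T$.

**Proof of (i).** On a tree with at most $3r$ edges, coordinates differ by at most $3r$. By (2) and $M>3r$, its points have distinct values of $\phi$ modulo $M(4r)^q$.

At most $\Gamma^{2k}$ trees with $k$ edges pass through a given point. A witness with $k$ edges has at least $(k+1)/(q+2)$ faults, which can be placed in at most $2^{k+1}$ ways. For $k\le3r$, the union bound over witnesses with $k$ edges through a given point is therefore at most $\beta^{k+1}$, where

$$
\beta=2\Gamma^2p^{1/(q+2)} .
$$

If $\beta\le1/4$, a large witness as above exists with probability at most $T\sum_{k\ge r}\beta^{k+1}\le Te^{-r}$.

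Next let $S\subset F^*$ have distinct residues modulo $M$. Each $t\in S$ has a witness with $k_t<r$ edges, whose image modulo $M$ lies in the arc $[t-k_t,t+k_t]$. Select disjoint arcs greedily, longest first, and let $S'$ be the set of their centers. Every point of $S$ is within $2k_t$ of some $t\in S'$ modulo $M$, so

$$
|S|\le4\sum_{t\in S'}(k_t+1).
$$

All faults of the selected witnesses are distinct modulo $M(4r)^q$, so their union bounds multiply. We obtain

$$
\mathrm{Prob}[S\subset F^*]\le\sum_{S'\subset S}\beta^{|S|/8}\Big(\sum_{k\ge0}\beta^{(k+1)/2}\Big)^{|S'|}\le(2\beta^{1/8})^{|S|}.
$$

It suffices to choose $p$ with $\beta\le1/4$ and $2\beta^{1/8}\le p'$.

**Proof of (ii).** A witness with at most $3r$ edges has at most $s$ faults, and hence at most $(q+1)s<r$ edges. So there is no large witness, and $B\subset F^*$. Moreover, each point of $F^*$ differs from a point of $F$ by some $\phi(z)$ with $\|z\|_\infty\le(q+1)s$. This gives the bound on $|F^*|$. ∎

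## Appendix B: Proof of Theorem 3(b)

We adapt the splicing argument of Bravyi, Poulin and Terhal for local codes [21]. Let $l_1,\dots,l_K$ be the time lags of the synapses. A $P'$-periodic trajectory is a function on $\mathbb Z_{P'}$ that satisfies, for each $t$, a constraint on the times $t,t-l_1,\dots,t-l_K$. Put

$$
\rho=\Big\lfloor\Big(\frac{s}{N_0\lceil L/P'\rceil}\Big)^{1/K}\Big\rfloor ,
$$

and suppose first that $\rho\ge1$.

Let $\mu_t$ be the law of $t+\sum_ka_kl_k$ modulo $P'$, where the $a_k$ are independent and uniform on $\{0,\dots,\rho-1\}$. The total variation distance between $\mu_t$ and $\mu_{t-l_k}$ is at most $1/\rho$.

We use correlated sampling [25]. Draw independent uniform points $(z,y)$ of $\mathbb Z_{P'}\times[0,1]$, and label $t$ by the first $z$ with $y<\mu_t(z)$. Each label is given to at most $\rho^K$ times. The labels of $t$ and $t-l_k$ differ with probability at most $2/\rho$.

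Call a constraint *cut* if its times do not all have the same label. For some labeling, the set $S$ of times that occur in cut constraints satisfies

$$
|S|\le2K(K+1)P'/\rho .
$$

Suppose that two members $x\ne x'$ of $\mathcal X$ agree on $S$. Choose a label class on which their visible parts differ, and replace $x$ by $x'$ on that class. Each constraint sees only values of $x$ or only values of $x'$, so the result is a periodic trajectory.

Its state differs from that of $x$ in at most $N_0\rho^K\lceil L/P'\rceil\le s$ bits. Yet its visible part differs from that of $x$ in every period. This contradicts the hypothesis. Hence $\log_2|\mathcal X|\le N_0|S|$.

If $\rho=0$, we use the trivial bound $\log_2|\mathcal X|\le N_0P'$. In both cases,

$$
\log_2|\mathcal X|\le\frac{4K(K+1)N_0P'}{\rho+1}\le4K(K+1)N_0^2\,(L+P')\,s^{-1/K}.\qquad∎
$$
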